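# Prescribed trajectories of self-adaptive inertial extragradient algorithms for variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Liu and Qin proved that two self-adaptive inertial extragradient algorithms converge strongly to a common solution of a monotone variational inequality and a fixed point problem. We determine which paths the iterates can follow on the way. We treat the anchored form of the algorithms with harmonic weights, a nonexpansive mapping, parameter sequences like those of their experiments, and a first step size below a fixed fraction of the inverse Lipschitz constant. For $1<\beta<2$, a curve that is bounded together with its first two derivatives can be traced with arbitrary accuracy, in logarithmic time, on windows $K\le k\le K^\beta$ if and only if it satisfies one differential inequality. Finite-dimensional linear problems, depending on the curve, the accuracy and $K$, suffice. In particular, with or without inertia, the error can fall almost to zero and return almost to its initial value any prescribed number of times. The characterization fails for $\beta\ge2$. If the step size rule is replaced by halving, strong convergence is kept and the squared displacements along lacunary indices have a uniformly bounded sum.

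## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and write $P_C$ for the projection onto $C$. For a monotone mapping $A:H\to H$, the variational inequality asks for $x^\dagger\in C$ with
$$\langle Ax^\dagger,x-x^\dagger\rangle\ge0\qquad\forall x\in C.\tag{VIP}$$
We denote its solution set by $\Omega$. Given a second mapping $T:H\to H$ with fixed point set $\Gamma$, the common solution problem is
$$\text{find }x^\dagger\in\Omega\cap\Gamma.\tag{VIPFPP}$$

Korpelevich's extragradient method [2] solves (VIP) with two projections onto $C$ per iteration. Tseng [3] replaced the second one by an explicit correction, and Censor, Gibali and Reich [4] replaced it by a projection onto a half-space. Kraikaew and Saejung [6] added Halpern's anchor [5] and obtained strong convergence for (VIPFPP), with a step size that depends on the Lipschitz constant of $A$. Thong and Hieu [7] removed this dependence by a nonincreasing self-adaptive step size; see also [8].

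Tan, Liu and Qin [1] combined that step size with inertia and with Yamada's hybrid steepest descent method [9]. Their two algorithms differ only in the choice of $z^k$:
$$\left\{\begin{aligned}
&u^k=x^k+\xi_k(x^k-x^{k-1}),\\
&y^k=P_C(u^k-\psi_kAu^k),\\
&z^k=P_{H_k}(u^k-\psi_kAy^k)\quad\text{or}\quad z^k=y^k-\psi_k(Ay^k-Au^k),\\
&q^k=(1-\varphi_k)z^k+\varphi_kTz^k,\\
&x^{k+1}=q^k-\sigma\theta_kSq^k.
\end{aligned}\right.\tag{iEGM}$$
Here $H_k=\{x:\langle u^k-\psi_kAu^k-y^k,x-y^k\rangle\le0\}$, $\xi_k=\min\{\xi,\zeta_k/\|x^k-x^{k-1}\|\}$, and
$$\psi_{k+1}=\min\Big\{\psi_k,\ \frac{\mu\|u^k-y^k\|}{\|Au^k-Ay^k\|}\Big\},\qquad\psi_1>0,\quad\mu\in(0,1).\tag{1.1}$$
A fraction with zero denominator is read as $+\infty$. They proved strong convergence when $A$ is Lipschitz continuous, $T$ is demicontractive with $I-T$ demiclosed at zero, and $S$ is strongly monotone and Lipschitz continuous. They also observed oscillating error curves, attributed them to inertia, and proposed reducing them as future work.

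For schemes of this type there is in general no computable rate of convergence [10]. The usual substitute is a rate of metastability, which bounds the waiting time for an interval on which the iterates hardly move. Such rates are known for Halpern's iteration [11], the hybrid steepest descent method [12], viscosity methods [13] and a generalized Halpern iteration [14]. In two model cases the oscillation itself is bounded: the ergodic averages of a linear contraction have uniformly bounded square variation [15], and so does the implicit anchored path of a nonexpansive mapping [5, 11]. This leads to the following question.

*Can the convergence theorem for (iEGM) be supplemented by any such uniform restriction on the path of the iterates?*

We answer it for $Sx=x-x^0$, $\theta_k=1/(k+1)$ and nonexpansive $T$, under Conditions (C1)–(C5) of Section 3. Place the solution at the origin and suppose that $x^k$ stays close to $\gamma(\log(k/K))$. The basic descent estimate then forces
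$$\langle\gamma'(t),\gamma(t)\rangle\le\sigma\langle\gamma(0)-\gamma(t),\gamma(t)\rangle\qquad\forall t\ge0.\tag{1.2}$$
Our results hold for both algorithms.

1. On windows $K\le k\le K^\beta$ with $1<\beta<2$, inequality (1.2) is the only restriction. Every curve in $\mathbb R^d$ that satisfies it and is bounded with two derivatives is traced on suitable linear problems (Theorem 3.1).
2. This is false for $\beta\ge2$, because a second restriction appears (Theorem 3.2 and Corollary 3.2).
3. With a halving rule in place of (1.1), a uniform oscillation bound holds, inertia included (Theorem 3.3).

The first result is modelled on the theorem of Greenbaum, Pták and Strakoš [16] that GMRES can produce any nonincreasing residual curve. Bolte and Pauwels [17] gave pathological orbits for several optimization methods by constructing nonquadratic convex functions. We know of no earlier characterization of the trajectories of an extragradient or Halpern-type method. Our construction borrows two classical devices: a mode coupled to a continuum, as in the Friedrichs model [18], and a lossless ladder ending in one resistor, as in filter synthesis [19].

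Section 2 collects the tools. Section 3 proves the three results, Section 4 gives explicit trajectories, and Section 5 concludes.

## 2 Preliminaries

For $x,y\in H$ and $\theta\in\mathbb R$,
$$\|\theta x+(1-\theta)y\|^2=\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)\|x-y\|^2.\tag{2.1}$$
If $T$ is nonexpansive, then $B:=I-T$ satisfies
$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2.\tag{2.2}$$
We write $N_C$ for the normal cone of $C$. The sum of $N_C$ and a continuous monotone mapping defined on $H$ is maximal monotone, so its graph is closed and its resolvents are defined everywhere [20].

Fix $\sigma\in(0,2)$ and put
$$\alpha_k=\frac{\sigma}{k+1},\qquad\Pi_{j,k}=\prod_{i=j}^{k-1}(1-\alpha_i)\quad(1\le j\le k),\qquad\sigma_0=\min\{\sigma,\tfrac12\}.$$
Taking logarithms shows that
$$\Pi_{j,k}\le\Big(\frac{j+1}{k+1}\Big)^\sigma,\qquad\Pi_{j,k}\to r^\sigma\ \text{ when }k\to\infty\text{ and }j/k\to r\in(0,1].\tag{2.3}$$
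The first lemma follows by induction.

**Lemma 2.1.** *If real numbers satisfy $a_{i+1}\le(1-\alpha_i)a_i+\alpha_i\eta+b_i$ for $j\le i<k$, then*
$$a_k\le\Pi_{j,k}a_j+(1-\Pi_{j,k})\eta+\sum_{i=j}^{k-1}\Pi_{i+1,k}b_i.$$

**Lemma 2.2.** *Let $p\ge2$, let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis of $\mathbb C^p$, and let*
$$\Lambda=\mathbf e_p\mathbf e_p^{\mathsf T}+\sum_{j<p}\big(\mathbf e_j\mathbf e_{j+1}^{\mathsf T}-\mathbf e_{j+1}\mathbf e_j^{\mathsf T}\big).$$
*Then $\rho(\nu)=(\Lambda+\mathrm i\nu)^{-1}\mathbf e_1$ exists for all real $\nu$, and $\rho,\rho'$ are bounded. The function $\kappa=\operatorname{Re}\rho_1$ is positive and $\kappa(\nu)=O(|\nu|^{-2p})$ as $|\nu|\to\infty$.*

*Proof.* For $U\in\mathbb C^p$ we have $\operatorname{Re}\langle(\Lambda+\mathrm i\nu)U,U\rangle=|U_p|^2$. If $U_p=0$ and the coordinates $2,\dots,p$ of $(\Lambda+\mathrm i\nu)U$ vanish, then back substitution gives $U=0$. These two facts show that $\Lambda+\mathrm i\nu$ is invertible and that $\kappa=|\rho_p|^2>0$.

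For large $|\nu|$ the inverse is $\sum_{j\ge0}(-\Lambda)^j(\mathrm i\nu)^{-j-1}$. It is therefore bounded on $\mathbb R$, and so are $\rho$ and $\rho'=-\mathrm i(\Lambda+\mathrm i\nu)^{-2}\mathbf e_1$. Since $\Lambda$ is tridiagonal, $(\Lambda^j)_{p1}=0$ for $j<p-1$. Hence $\rho_p(\nu)=O(|\nu|^{-p})$. ∎

## 3 Trajectories of the two inertial algorithms

We use the following conditions.

- **(C1)** $A:H\to H$ is monotone and $L$-Lipschitz continuous.
- **(C2)** $T:H\to H$ is nonexpansive and $\Omega\cap\Gamma\ne\emptyset$.
- **(C3)** $x^1=x^0$, $Sx=x-x^0$ and $\sigma\in(0,2)$.
- **(C4)** $\theta_k=1/(k+1)$, $\xi\ge0$, $0<\zeta_k=O(k^{-2})$, and $\varphi_k=\varphi+O(1/k)$ with $\varphi_k,\varphi\in(0,1)$.
- **(C5)** $\psi_1L\le\lambda$, where $\lambda\in(\mu,1)$ is fixed.

The *parameters* $\sigma,\xi,\zeta_k,\varphi_k,\psi_1,\mu,\lambda$ are fixed throughout, and a *problem* is a choice of $(H,C,A,T,x^0)$. Condition (C5) excludes effects caused by steps that are simply too long. The value $\xi=0$ switches inertia off.

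The last line of (iEGM) now reads $x^{k+1}=(1-\alpha_k)q^k+\alpha_kx^0$, and $\|u^k-x^k\|\le\zeta_k$. Choose $a>0$ with $a\le\varphi_k\le1-a$ for all $k$, and put
$$x^\dagger=P_{\Omega\cap\Gamma}x^0,\qquad R=\|x^0-x^\dagger\|,\qquad D_k=\|x^k-x^\dagger\|,\qquad\delta_k=\|u^k-y^k\|+\|Bz^k\|.$$
The positive constants $Q$ and $c$ may change from line to line. Unless stated otherwise, they depend only on the parameters and on an upper bound for $R$.

The next lemma is the usual descent estimate [3, 4], written for a comparison point that need not be a solution.

**Lemma 3.1.** *Assume (C1)–(C4), and suppose that step $k$ satisfies*
$$\psi_k\|Au^k-Ay^k\|\le\lambda\|u^k-y^k\|.\tag{3.1}$$
*Then, for all $x\in C$ and $e\in Ax+N_C(x)$,*
$$\|q^k-x\|^2\le\|u^k-x\|^2-2\langle\psi_ke+\varphi_kBx,u^k-x\rangle+Q(\psi_k\|e\|+\|Bx\|)^2-c\delta_k^2.\tag{3.2}$$

*Proof.* We omit the index on $u,y,z,q,\psi$. Since $y=P_{H_k}(u-\psi Au)$, both algorithms satisfy
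$$\|z-y\|\le\psi\|Au-Ay\|,\tag{3.3}$$
whether or not (3.1) holds. Monotonicity gives $\langle Ay,y-x\rangle\ge\langle e,y-x\rangle$.

For the first choice of $z$, the inclusion $x\in H_k$ yields
$$\|z-x\|^2\le\|u-x\|^2-\|u-y\|^2-\|z-y\|^2+2\langle u-\psi Ay-y,z-y\rangle-2\psi\langle Ay,y-x\rangle.$$
As $z\in H_k$, the fourth term on the right is at most $2\psi\langle Au-Ay,z-y\rangle\le\lambda(\|u-y\|^2+\|z-y\|^2)$. For the second choice, $(u-z)/\psi\in Ay+N_C(y)$ and
$$\|z-x\|^2=\|u-x\|^2-\|u-y\|^2+\|z-y\|^2-2\langle u-z,y-x\rangle.$$
In both cases we obtain
$$\|z-x\|^2\le\|u-x\|^2-(1-\lambda)\|u-y\|^2-2\psi\langle e,y-x\rangle.$$
Next, $q=z-\varphi_kBz$ and (2.2) give
$$\|q-x\|^2\le\|z-x\|^2-2\varphi_k\langle Bx,z-x\rangle-a^2\|Bz\|^2+2\|Bz\|\|Bx\|.$$
Add the last two inequalities and replace $y$ and $z$ by $u$ in the inner products. Since $\|u-z\|\le2\|u-y\|$, Young's inequality gives (3.2). ∎

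**Lemma 3.2.** *Under (C1)–(C5), we have $\mu\psi_1\le\psi_k\le\psi_1$, $D_k\le Q$, and*
$$D_{k+1}\le(1-\alpha_k)D_k+\alpha_kR+\zeta_k,\tag{3.4}$$
$$D_{k+1}^2\le(1-\alpha_k)D_k^2+\alpha_k\big(R^2-\|x^{k+1}-x^0\|^2-ck\delta_k^2\big)+Qk^{-2}.\tag{3.5}$$

*Proof.* Rule (1.1) gives $\psi_k\ge\min\{\psi_1,\mu/L\}\ge\mu\psi_1$, and (C5) implies (3.1) for every $k$. With $x=x^\dagger$ and $e=0$, Lemma 3.1 gives
$$\|q^k-x^\dagger\|^2\le(D_k+\zeta_k)^2-c\delta_k^2.$$
This proves (3.4), and hence $D_k\le R+\sum_j\zeta_j$. For (3.5), use (2.1) together with $(1-\alpha_k)\|q^k-x^0\|^2\ge\|x^{k+1}-x^0\|^2$. ∎

### 3.1 The trajectories that can occur

**Definition 3.1.** A curve $\gamma:[0,\infty)\to\mathbb R^d$ is *regular* if it is twice continuously differentiable and $\gamma,\gamma',\gamma''$ are bounded. It is *$\beta$-traceable* if, for every $\varepsilon>0$, there are arbitrarily large integers $K$ with the following property. Some problem satisfying (C1)–(C5), with $H\supset\mathbb R^d$ and $x^\dagger=0$, has iterates with
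$$\big\|x^k-\gamma\big(\log^+(k/K)\big)\big\|\le\varepsilon,\qquad1\le k\le K^\beta.\tag{3.6}$$
Here $\log^+=\max\{\log,0\}$.

Our problems have $C=H$ and linear $A,T$. Replacing $(A,\psi_1)$ by $(tA,\psi_1/t)$ with $t>0$ does not change the iterates, so in the construction we take $\psi_1=\lambda$ and $\|A\|\le1$. Then $\psi_k\in[\mu,\lambda]$, and both algorithms reduce to
$$\begin{gathered}x^{k+1}=(1-\alpha_k)M_ku^k+\alpha_kx^0,\qquad M_k=(I-\varphi_kB)(I-\psi_kA+\psi_k^2A^2),\\ \psi_{k+1}=\min\{\psi_k,\hat\psi_k\},\qquad\hat\psi_k=\mu\|Au^k\|/\|A^2u^k\|.\end{gathered}\tag{3.7}$$

The space will be an orthogonal sum $H_{\rm c}\oplus H_{\rm r}$, and the subscripts ${\rm c}$ and ${\rm r}$ denote components. The first summand is a *clock*: it makes $\psi_k$ decrease at a known rate, so that the step size reveals the time. The second is a *resonator*, whose response to each step size we can prescribe.

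For an integer $p>1/\sigma_0$, the clock is $H_{\rm c}=L^2([0,1];\mathbb R^2)$, with variable $s$, and
$$A_{\rm c}(X,Y)=\big(0,\sqrt{1-s}\,Y\big),\qquad T_{\rm c}(X,Y)=\big((1-s^p)X,\ s^{p/2}X\big),\qquad x^0_{\rm c}=(\varepsilon_0,0),$$
where $\varepsilon_0>0$ is a constant. The operator $A_{\rm c}$ is monotone. Both $A_{\rm c}$ and $T_{\rm c}$ strictly decrease the norm of every nonzero vector.

**Lemma 3.3.** *Fix $p>1/\sigma_0$ and $\varepsilon_0,R_0>0$. There are $b>0$ and a sequence $o_k\to0$ with the following property. Let $N\ge4$, $A=A_{\rm c}\oplus A_{\rm r}$ and $T=T_{\rm c}\oplus T_{\rm r}$, where $A_{\rm r},T_{\rm r}$ are linear, $A_{\rm r}$ is monotone, and*
$$\|A_{\rm r}\|\le N^{-1/2-2/p},\qquad\|T_{\rm r}\|<1,\qquad\|x^0_{\rm r}\|\le R_0.$$
*Then $|k^{1/p}(\psi_k-\mu)-b|\le o_k$ for all $k\le N$.*

*Proof.* In this proof constants may depend on $p,\varepsilon_0,R_0$. All estimates are uniform in $N$ and in the second summand. We regard the step sizes and the inertial terms $u^k-x^k$ of the run as given, so that $x^k_{\rm c}$ obeys a linear recursion.

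*Step 1: the recursion without the inertial terms.* Its solution is $\varepsilon_0(X_k,s^{p/2}Y_k)$, where $X_1=1$, $Y_1=0$ and
$$\begin{aligned}X_{k+1}&=(1-\alpha_k)(1-\varphi_ks^p)X_k+\alpha_k,\\ Y_{k+1}&=(1-\alpha_k)\big[(1-\varphi_k)m_k(s)Y_k+\varphi_kX_k\big].\end{aligned}$$
Here $m_k(s)=1-\psi_k\sqrt{1-s}+\psi_k^2(1-s)\in[0,1]$, so $X_k,Y_k\in[0,1]$. Iterate $X_{j+1}\le(1-as^p)X_j+\alpha_j$ from $j=\lceil k/2\rceil$, and then use $Y_k\le\sum_{j<k}(1-a)^{k-1-j}X_j$. This gives
$$X_k+Y_k\le\frac{Q}{1+ks^p}.\tag{3.8}$$

The number $X_k$ is the average of the products $\prod_{i=j+1}^{k-1}(1-\varphi_is^p)$, $0\le j<k$, under the probability distribution that gives mass $\Pi_{j+1,k}$ to $\{0,\dots,j\}$. If $s=\nu k^{-1/p}$ with $\nu$ fixed, these products equal $e^{-\varphi\nu^p(1-j/k)}+o(1)$, uniformly in $j$. By (2.3),
$$X_k(\nu k^{-1/p})\to F(\nu):=\sigma\int_0^1r^{\sigma-1}e^{-\varphi\nu^p(1-r)}\,dr>0.$$

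Define $c_1=1$ and $c_{k+1}=(1-\varphi_k)m_k(0)c_k+\varphi_k$. These numbers lie in $[a,1]$ and do not depend on $s$. Since $|m_k(s)-m_k(0)|\le s$ and $|X_{k+1}-X_k|\le\alpha_k+s$, we have
$$|Y_{k+1}-c_{k+1}X_{k+1}|\le(1-a)|Y_k-c_kX_k|+Q(\alpha_k+s).$$
Hence $|Y_k-c_kX_k|\le Q(1/k+s)$, whatever the step sizes are. Substitute $s=\nu k^{-1/p}$ and apply dominated convergence, which (3.8) and $p\ge3$ permit. For $l=0,1$ we get
$$\int_0^1s^l(1-s)(s^{p/2}Y_k)^2\,ds=k^{-1-(l+1)/p}\big(c_k^2I_l+o(1)\big),\qquad I_l=\int_0^\infty\nu^{p+l}F(\nu)^2\,d\nu.\tag{3.9}$$

*Step 2: the inertial terms and the second summand.* Suppose that a vector $(X,Y)$ is added at step $j$. After $n=k-j$ steps, its contribution to the second coordinate is pointwise at most
$$\Pi_{j,k}\Big[(1-a)^n|Y|+\sum_{i=0}^{n-1}(1-a)^{n-1-i}s^{p/2}(1-as^p)^i|X|\Big]\le\frac{Q\,\Pi_{j,k}}{\sqrt{n+1}}(|X|+|Y|).$$
So the second coordinate of $u^k_{\rm c}$ differs from $\varepsilon_0s^{p/2}Y_k$, in $L^2$, by at most
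$$Q\sum_{j\le k}j^{-2}(j/k)^{\sigma_0}(k-j+1)^{-1/2}\le Qk^{-1/2-\sigma_0}=o(k^{-1/2-1/p}).$$
Moreover $x^\dagger=0$, so Lemma 3.2 gives $\|A_{\rm r}u^k_{\rm r}\|^2\le Qk^{-1-4/p}$ for $k\le N$. Both errors are negligible in (3.9), and therefore
$$\begin{aligned}\|Au^k\|^2&=\varepsilon_0^2k^{-1-1/p}\big(c_k^2I_0+o(1)\big),\\ \|Au^k\|^2-\|A^2u^k\|^2&=\varepsilon_0^2k^{-1-2/p}\big(c_k^2I_1+o(1)\big).\end{aligned}$$
The factor $c_k^2$ cancels in the quotient. With $b=\mu I_1/(2I_0)$ we obtain
$$\hat\psi_k=\mu+(b+o(1))k^{-1/p},\qquad k\le N.\tag{3.10}$$

*Step 3: the early steps.* Fix $j$. The vector $u^j_{\rm c}$ lies in the span $V_j$ of the images of $x^0_{\rm c}$ under products of at most $3j$ factors $A_{\rm c},T_{\rm c}$. This space is finite-dimensional and does not depend on the second summand. By compactness, the restriction of $A_{\rm c}$ to $A_{\rm c}V_j$ has norm less than $1$. Since also $\|A_{\rm r}\|\le1/2$, the number $\hat\psi_j-\mu$ has a positive lower bound independent of the second summand.

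Thus any fixed number of initial terms eventually drops out of the minimum $\psi_k=\min\{\lambda,\hat\psi_1,\dots,\hat\psi_{k-1}\}$, uniformly in the second summand. The lemma now follows from (3.10). ∎

**Theorem 3.1.** *Fix parameters as in (C3)–(C5), and let $1<\beta<2$. For either algorithm, a regular curve $\gamma$ is $\beta$-traceable if and only if it satisfies (1.2). In that case, for every $\varepsilon>0$ and all large $K$, (3.6) holds on a problem in which $H=C$ is finite-dimensional, $A$ and $T$ are linear, and $\Omega\cap\Gamma=\{0\}$.*

*Proof.* Write $w=\gamma(0)$.

*Necessity.* Fix $0\le t'<t''$. Sum (3.5) over $Ke^{t'}\le k<Ke^{t''}$, and let $\varepsilon\to0$ and $K\to\infty$ in (3.6). We get
$$\|\gamma(t'')\|^2-\|\gamma(t')\|^2\le\sigma\int_{t'}^{t''}\big(\|w\|^2-\|\gamma\|^2-\|\gamma-w\|^2\big)\,dt=2\sigma\int_{t'}^{t''}\langle w-\gamma,\gamma\rangle\,dt.$$
This implies (1.2).

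*Sufficiency.* Put $f=\sigma(w-\gamma)-\gamma'$, so that (1.2) says $\langle f,\gamma\rangle\ge0$. For $\eta\in(0,1)$ define
$$g(t)=\frac{f(t)}{\sqrt{\langle f(t),\gamma(t)+\eta f(t)\rangle+\eta^3}}\quad(t\ge0),\qquad g(t)=0\quad(t<0).$$
On $[0,\infty)$ the function $g$ is bounded and Lipschitz continuous, and
$$\|gg^{\mathsf T}(\gamma+\eta f)-f\|\le\frac{\eta^2\|f\|}{\|f\|^2+\eta^2}\le\eta.\tag{3.11}$$

Fix an integer $p>\max\{1/\sigma_0,\ 44/(2-\beta)\}$. By dominated convergence we can fix $\varepsilon_0>0$ with
$$\varepsilon_0+\sum_{j\ge1}\min\{\zeta_j,\ 2\xi(1+2\xi)^j\varepsilon_0\}\le\varepsilon/2.\tag{3.12}$$
Let $b$ be given by Lemma 3.3 with $R_0=\|w\|+1$. From now on $o(1)$ refers to $K\to\infty$. Constants may depend on everything except $K$ and $k$, but $Q_0$ denotes constants that depend only on $\gamma$ and $\sigma$. Set
$$N=K^\beta,\qquad h=K^{-4/p},\qquad\omega=K^{-1+18/p}.$$
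The choice of $p$ ensures that $\omega\le N^{-1/2-2/p}$.

The time indicated by a step size $r>\mu$ is $\tau(r)=(b/(r-\mu))^p$. Put
$$\chi(r)=\tau(r)^{-1/2}g\big(\log(\tau(r)/K)\big).$$
Then $\|\chi(r)\|\le QK^{-1/2}$, and $\chi$ vanishes outside $J=(\mu,\mu+bK^{-1/p}]$. For large $K$ we have $J\subset(0,1)$.

Take $\Lambda,\rho,\kappa$ from Lemma 2.2 and let $\kappa_0=\int_{\mathbb R}\kappa$. Regard $L^2(J;\mathbb C^p)$ as a real Hilbert space, and let $H_{\rm r}=\mathbb R^d\oplus L^2(J;\mathbb C^p)$. For $(v,U)\in H_{\rm r}$ define
$$\begin{gathered}(Wv)(r)=\sqrt{\omega/\kappa_0}\,\langle\chi(r),v\rangle\,\mathbf e_1,\qquad B_0(v,U)=\big(W^*U,\ \omega(h\Lambda-\mathrm ir)U-Wv\big),\\ A_{\rm r}(v,U)=(0,\mathrm i\omega U),\qquad T_{\rm r}=\big((1+\omega^2)I+\varphi^{-1}B_0\big)^{-1},\qquad x^0_{\rm r}=(w,0).\end{gathered}$$
On the fibre over $r$, the rotations produced by $A_{\rm r}$ and $T_{\rm r}$ cancel to first order when the step size equals $r$. We run (3.7) on $H_{\rm c}\oplus H_{\rm r}$.

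**Claim 1.** *The hypotheses of Lemma 3.3 hold, $\|M_k\|\le1$, and $\|x^k_{\rm c}\|\le\varepsilon/2$ for all $k$.*

The operator $A_{\rm r}$ is skew and has norm $\omega$. Also $\langle B_0(v,U),(v,U)\rangle=\omega h\|U_p\|^2\ge0$, so $T_{\rm r}$ exists and $\|T_{\rm r}\|\le(1+\omega^2)^{-1}$. For $\nu\in[0,1]$ both $1-\nu+\nu^2$ and $1-\mathrm i\nu-\nu^2$ have modulus at most $1$. Hence $\|M_k\|\le1$.

It follows that $\|x^{k+1}_{\rm c}\|\le(1-\alpha_k)\|u^k_{\rm c}\|+\alpha_k\varepsilon_0$. By induction $\|x^k_{\rm c}\|\le(1+2\xi)^k\varepsilon_0$, so $\|u^j_{\rm c}-x^j_{\rm c}\|$ is at most the $j$-th term of the sum in (3.12). The same recursion now gives $\|x^k_{\rm c}\|\le\varepsilon/2$.

**Claim 2.** *Define*
$$(Z(\psi)v)(r)=\frac{\langle\chi(r),v\rangle}{h\sqrt{\kappa_0\omega}}\,\rho\Big(\frac{\psi-r}h\Big),\qquad G(\psi)=\frac1{\kappa_0h}\int_J\kappa\Big(\frac{\psi-r}h\Big)\chi(r)\chi(r)^{\mathsf T}\,dr.$$
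*Then $\|Z(\psi)\|+\|Z'(\psi)\|\le QK^{-1/p}$ and $\|G(\psi)\|\le Q/K$ for all $\psi$. For bounded $v$,*
$$M_k\big(v,Z(\psi_k)v\big)=\big(v-G(\psi_k)v,\ Z(\psi_k)v\big)+O(\omega^2+\omega/k).\tag{3.13}$$

The bounds follow from Lemma 2.2, the bound on $\chi$, and $h^{-2}(\omega K)^{-1/2}=K^{-1/p}$. The definition of $\rho$ gives $\omega(h\Lambda+\mathrm i(\psi-r))Z(\psi)v=Wv$, and direct substitution gives $W^*Z(\psi)=G(\psi)$. Hence
$$(B_0+\psi A_{\rm r})\big(v,Z(\psi)v\big)=\big(G(\psi)v,0\big).$$
Since $\|W\|\le Q\sqrt{\omega/K}\le Q\omega$, we have $\|B_0\|\le Q\omega$ and $T_{\rm r}=I-\varphi^{-1}B_0+O(\omega^2)$. By (C4), the restriction of $M_k$ to $H_{\rm r}$ is $I-B_0-\psi_kA_{\rm r}+O(\omega^2+\omega/k)$. This proves (3.13).

**Claim 3.** *Let $t_k=\log(k/K)$. Apart from $o(K)$ exceptional indices, we have, uniformly for $k\le N$,*
$$kG(\psi_k)=g(t_k)g(t_k)^{\mathsf T}+o(1).$$

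Let $\sqrt K\le k\le N$. By Lemma 2.2, the values of $r$ with $|r-\psi_k|>K^{-3/p}=hK^{1/p}$ contribute at most
$$Q\,kK^{-1}K^{-(2p-1)/p}\le QK^{-1+1/p}$$
to $kG(\psi_k)$. On the remaining interval the kernel $(\kappa_0h)^{-1}\kappa((\psi_k-r)/h)$ has mass $1-o(1)$.

For $r$ in that interval, Lemma 3.3 and $k^{-1/p}\ge K^{-2/p}$ give $r-\mu=(b+o(1))k^{-1/p}$. Thus $|\log(\tau(r)/k)|\le\varepsilon_K$, where $\varepsilon_K\to0$ is independent of $k$ and $r$. Since $g$ is Lipschitz continuous on each side of $0$, the formula follows whenever $|t_k|>\varepsilon_K$. There are $o(K)$ indices with $k<\sqrt K$ or $|t_k|\le\varepsilon_K$.

**Claim 4.** *With $t_k^+=\max\{t_k,0\}$, we have $\|x^k_{\rm r}-(\gamma(t_k^+),0)\|\le Q_0\eta+o(1)$, uniformly for $k\le N$.*

Put
$$v_k=(\gamma+\eta f)(t_k^+),\qquad\Delta_k=v_{k+1}-v_k-\alpha_k(w-v_k)+G(\psi_k)v_k.$$
For $k<K$ we have $\Delta_k=\alpha_k\eta f(0)+G(\psi_k)v_k$. For $k\ge K$, regularity of $\gamma$ shows that $k[v_{k+1}-v_k-\alpha_k(w-v_k)]$ is within $Q_0\eta+o(1)$ of $-f(t_k)$. By Claim 3 and (3.11),
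$$\|\Delta_k\|\le(Q_0\eta+o(1))\alpha_k,$$
with an additional term $O(1/K)$ at each exceptional index. These additional terms have sum $o(1)$.

Let $E_k=\|x^k_{\rm r}-(v_k,Z(\psi_k)v_k)\|$, so that $E_1\le Q_0\eta+o(1)$. Claims 1 and 2 and $\|v_{k+1}-v_k\|\le Q/k$ give
$$E_{k+1}\le(1-\alpha_k)E_k+\|\Delta_k\|+\|u^k_{\rm r}-x^k_{\rm r}\|+Q\omega^2+QK^{-1/p}\Big(\psi_k-\psi_{k+1}+\frac1k\Big).$$
The sum of the last two terms over $k\le N$ is $O(\omega^2N+K^{-1/p}\log K)=o(1)$, because the step sizes are nonincreasing.

It remains to handle inertia. On $H_{\rm r}$ we have $M_k=I+O(\omega)$, and $\xi_k\le\xi$. By induction, $\|x^k_{\rm r}-x^0_{\rm r}\|\to0$ for each fixed $k$, and so $\|u^k_{\rm r}-x^k_{\rm r}\|\to0$. These terms are dominated by $\zeta_k$, so their sum is also $o(1)$. Lemma 2.1 now gives $E_k\le Q_0\eta+o(1)$, and the claim follows from the bound on $Z$.

Choose $\eta$ with $Q_0\eta<\varepsilon/2$. Claims 1 and 4 give (3.6) for all large $K$.

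Finally, let $V$ be spanned by $\mathbb R^d$, $x^0$ and the vectors $Au^k,Ay^k,Tz^k$ with $k\le N$. Replace $H,A,T$ by $V,\ P_VA|_V,\ P_VT|_V$. The iterates up to time $N$ do not change. Monotonicity, the bound $\|A\|\le1$, and the inequality $\|Tx\|<\|x\|$ for $x\ne0$ are preserved. This is the required finite-dimensional problem. ∎

For the error alone, the elementary bound (3.4) turns out to be the only restriction.

**Corollary 3.1.** *Let $1<\beta<2$ and let $D:[0,\infty)\to(0,\infty)$ be regular. The following are equivalent.*

1. *$D'(t)\le\sigma(D(0)-D(t))$ for all $t\ge0$.*
2. *For every $\varepsilon>0$ and all large $K$, some problem satisfying (C1)–(C5) has $|D_k-D(\log^+(k/K))|\le\varepsilon$ for $1\le k\le K^\beta$.*

*Proof.* Theorem 3.1 with $d=1$ and $\gamma=D$ shows that 1 implies 2. For the converse, sum (3.4) as in the necessity part of that theorem. ∎

### 3.2 The exponent two is sharp

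If the error is still close to $R$ at a late time $m$, then the early iterates cannot have left $x^0$ quickly.

**Theorem 3.2.** *Assume (C1)–(C5). For either algorithm and all positive integers $j<k$ and $m\ge3n$,*
$$\|x^k-x^0\|\le\|x^j-x^0\|+2\sqrt{(R^2-D_m^2)_+}+Q\Big[\frac{k-j}{\sqrt n}+\Big(\frac nm\Big)^{\sigma/2}+k^{-\sigma_0}\Big].\tag{3.14}$$

*Proof.* **Claim 1.** *There are $x\in C$ and $e\in Ax+N_C(x)$ with*
$$\psi_1\|e\|+\|Bx\|\le\frac Q{\sqrt n},\qquad\|x-x^0\|\le\sqrt{(R^2-D_m^2)_+}+Q\Big(\frac nm\Big)^{\sigma/2}+\frac Q{\sqrt n}.$$

Let $\Phi$ be the minimum of $\|x^{i+1}-x^0\|^2+ci\delta_i^2$ over $n\le i<m$, with $c$ as in (3.5), and let $i$ attain it. Write $\Pi=\Pi_{n,m}$, so that $\Pi\le\min\{2^{-\sigma},(2n/m)^\sigma\}$. By (3.5) and Lemma 2.1,
$$D_m^2\le\Pi D_n^2+(1-\Pi)(R^2-\Phi)+Q/n.$$
This gives first $\Phi\le Q$, and then $\Phi\le R^2-D_m^2+Q(\Pi+1/n)$. In particular $\delta_i\le Q/\sqrt n$.

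Take $x=y^i$ and $e=(u^i-y^i)/\psi_i-Au^i+Ay^i$. By (3.1) and (3.3),
$$\psi_i\|e\|\le2\delta_i,\qquad\|Bx\|\le2\delta_i,\qquad\|x-x^{i+1}\|\le\delta_i+Q/i.$$
Since $\psi_1\le\psi_i/\mu$, the claim follows.

**Claim 2.** *For this $x$, we have $\|x^k-x\|\le\|x^0-x\|+\|x^j-x^0\|+Q(k-j)/\sqrt n+Qk^{-\sigma_0}$.*

Lemma 3.1 gives $\|q^l-x\|\le\|u^l-x\|+Q/\sqrt n$ for every $l$. Hence $a_l=\|x^l-x\|-\|x^0-x\|$ satisfies
$$a_{l+1}\le(1-\alpha_l)a_l+\zeta_l+Q/\sqrt n,\qquad a_j\le\|x^j-x^0\|.$$
Apply Lemma 2.1, noting that $\sum_{l<k}\Pi_{l+1,k}\zeta_l\le Qk^{-\sigma_0}$ by (2.3).

The two claims and the triangle inequality give (3.14). ∎

**Corollary 3.2.** *For all sufficiently large $M$, the regular real-valued curve*
$$\gamma_M(t)=1-e^{-\sigma t}+e^{-Mt}$$
*satisfies (1.2) but is not $\beta$-traceable for any $\beta\ge2$.*

*Proof.* We have $\gamma_M>0$ and $\sigma(1-\gamma_M)-\gamma_M'=(M-\sigma)e^{-Mt}$, so (1.2) holds for $M\ge\sigma$. Suppose that $M\ge16$ and that $\gamma_M$ is $2$-traceable. Apply (3.14) with
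$$j=K,\qquad k=\lceil Ke^{1/\sqrt M}\rceil,\qquad n=\lceil K^2/\sqrt M\rceil,\qquad m=K^2.$$
Let $\varepsilon\to0$ and $K\to\infty$. Then $R\to1$, $D_m\to1$ and $\|x^j-x^0\|\to0$. We obtain
$$e^{-\sigma/\sqrt M}-e^{-\sqrt M}\le Q\big(M^{-1/4}+M^{-\sigma/4}\big),$$
with $Q$ independent of $M$. This is false for large $M$. ∎

### 3.3 The algorithms with a halving step size

The clock works because (1.1) can make very many very small reductions. Consider instead
$$\psi_{k+1}=\begin{cases}\psi_k,&\text{if }\psi_k\|Au^k-Ay^k\|\le\mu\|u^k-y^k\|,\\ \psi_k/2,&\text{otherwise}.\end{cases}\tag{3.15}$$
Reduction by a fixed factor is a standard device. Like (1.1), this rule needs neither $L$ nor a line search. The proof below compares the iterates with the implicit anchored path and uses a form of Halpern's inequality for that path [5].

**Theorem 3.3.** *Assume (C1)–(C4), let $\psi_1>0$ be arbitrary, and run either algorithm with (3.15) in place of (1.1). Then $x^k\to x^\dagger$. Moreover, for all positive integers $k_1,k_2,\dots$ with $k_{i+1}\ge2k_i$,*
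$$\sum_i\|x^{k_{i+1}}-x^{k_i}\|^2\le Q,\tag{3.16}$$
*where $Q$ depends only on the parameters and on upper bounds for $L$ and $R$.*

*Proof.* **Claim 1.** *$D_k\le Q$ for all $k$.*

A halving requires $\psi_kL>\mu$, so there are at most $1+\log_2^+(\psi_1L/\mu)$ halvings. At such a step, $x^\dagger=P_C(x^\dagger-\psi_kAx^\dagger)$ and (3.3) give $\|q^k-x^\dagger\|\le Q\|u^k-x^\dagger\|$. Every other step satisfies (3.1), and therefore (3.4). This proves the claim.

Fix a value $\psi$ taken by the step size, and let $\mathcal F=\psi(A+N_C)+\varphi B$. If $0\in\mathcal Fx$, then pairing with $x-x^\dagger$ and using (2.2) gives $Bx=0$. So the zero set of $\mathcal F$ is $\Omega\cap\Gamma$. Define $v^k$ by $\alpha_k(x^0-v^k)\in\mathcal Fv^k$, and put $h_k=\|v^k-x^0\|^2$.

**Claim 2.** *The sequence $h_k$ is nondecreasing and bounded by $R^2$, $v^k\to x^\dagger$, and*
$$\|v^k-v^j\|^2\le h_k-h_j\ \ (j<k),\qquad\|v^{k+1}-v^k\|^2\le\frac{h_{k+1}-h_k}k,\qquad\sum_k\|Bv^k\|^2\le Q.$$

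For $j<k$, monotonicity of $A+N_C$ and (2.2) give
$$\varphi\|Bv^j-Bv^k\|^2+(\alpha_j+\alpha_k)\|v^j-v^k\|^2\le(\alpha_j-\alpha_k)(h_k-h_j).\tag{3.17}$$
The same holds with $(\alpha_k,v^k,h_k)$ replaced by $(0,x^\dagger,R^2)$. This proves the assertion on $h_k$ and the first two inequalities. Thus $v^k$ converges to a zero of $\mathcal F$ within distance $R$ of $x^0$, which must be $x^\dagger$.

For $l\ge0$, (3.17) also yields
$$\sum_k\|Bv^{2^lk}-Bv^{2^{l+1}k}\|^2\le Q2^{-l}\sum_k\frac{h_{2^{l+1}k}-h_{2^lk}}k\le Q2^{-l}R^2,$$
because each increment $h_{i+1}-h_i$ has total weight at most $1$ in the middle sum. Since $Bv^k\to0$, telescoping in $l$ and Minkowski's inequality give the third inequality.

**Claim 3.** *Let $E_k=\|x^k-v^k\|^2$. At every step with $\psi_{k+1}=\psi_k=\psi$,*
$$E_{k+1}\le(1-\alpha_k)E_k+b_k,\qquad\text{where }b_k\ge0\text{ and }\sum_kb_k\le Q.$$

Apply Lemma 3.1 with $x=v^k$ and $\psi e=\alpha_k(x^0-v^k)-\varphi Bv^k$. By (C4) and Claim 1,
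$$\|q^k-v^k\|^2\le E_k-2\alpha_k\langle x^0-v^k,u^k-v^k\rangle+Q(\|Bv^k\|^2+k^{-2})-c\delta_k^2.$$
Expand the squared norm of $x^{k+1}-v^k=(1-\alpha_k)(q^k-v^k)+\alpha_k(x^0-v^k)$ and insert this bound. Up to $O(k^{-2})$, the inner products combine to
$$2\alpha_k\langle x^0-v^k,q^k-u^k\rangle\le Q\delta_k/k.$$
Young's inequality absorbs this term, so
$$\|x^{k+1}-v^k\|^2\le(1-\alpha_k)^2E_k+Q(\|Bv^k\|^2+k^{-2}).$$
Finally, $E_{k+1}\le(1-\alpha_k)^{-1}\|x^{k+1}-v^k\|^2+\alpha_k^{-1}\|v^{k+1}-v^k\|^2$. By Claim 2 we may take $b_k=Q(\|Bv^k\|^2+k^{-2}+h_{k+1}-h_k)$.

**Claim 4.** *The conclusions of the theorem hold.*

By (2.3), $\sum_{i:\,k_i\ge j}\Pi_{j,k_i}\le Q$ for every $j$. Consider a maximal interval of indices on which $\psi_k=\psi$. Claim 3 and Lemma 2.1 show that $\sum E_{k_i}\le Q$, where the sum is over the $k_i$ in this interval. Claim 2 gives $\sum_i\|v^{k_{i+1}}-v^{k_i}\|^2\le R^2$. Hence the pairs $(k_i,k_{i+1})$ inside the interval contribute at most $Q$ to (3.16).

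The number of intervals is bounded, and so is the number of pairs whose members lie in different intervals. Claim 1 bounds the contribution of these pairs. On the last interval Claim 3 gives $E_k\to0$, so $x^k\to x^\dagger$. ∎

## 4 Examples

The experiments in [1] use $\theta_k=1/(k+1)$, $\varphi_k=k/(2k+1)$, $\zeta_k=(k+1)^{-2}$, $\xi=0.4$, $\psi_1=0.9$, $\mu=0.5$ and $\sigma S=\frac14I$. Our conditions cover these values: take $\sigma=1/4$ and translate $x^0$ to the origin, which makes $A$ and $T$ affine. The following examples are consequences of Theorem 3.1 and involve no numerical computation. In each of them $1<\beta<2$ and $K$ is large.

**Example 4.1 (an arbitrary itinerary).** Let $w\ne0$, and let $\Theta=\{v\in\mathbb R^d:\langle w-v,v\rangle\ge0\}$ be the ball with diameter $[0,w]$. Take any points $v_1,\dots,v_n$ in its interior. Choose a smooth, eventually constant path $\pi$ with $\pi(0)=w$, $\pi'(0)=-w$ and $\pi(j)=v_j$, which stays in the interior at positive times.

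For $\gamma(t)=\pi(t/M)$, inequality (1.2) reads $M^{-1}\langle\pi',\pi\rangle\le\sigma\langle w-\pi,\pi\rangle$. Near time $0$ the left side is negative, and elsewhere the right side has a positive lower bound. So (1.2) holds for large $M$, and the iterates pass arbitrarily close to $v_1,\dots,v_n$ in this order. Taking these points alternately near $0$ and near $w$, we see that the algorithms can almost reach the solution and almost return to the start any prescribed number of times.

**Example 4.2 (a circle).** Identify $\mathbb R^2$ with $\mathbb C$ and let
$$\gamma(t)=\tfrac12+\tfrac14e^{\mathrm i\sigma t}+\tfrac14e^{-\sigma t}.$$
Then $f=\sigma(1-\gamma)-\gamma'=\frac\sigma2-\frac\sigma4(1+\mathrm i)e^{\mathrm i\sigma t}$ has positive real part, and
$$\langle f,\gamma\rangle\ge\big\langle f,\tfrac12+\tfrac14e^{\mathrm i\sigma t}\big\rangle=\tfrac{3\sigma}{16}+\tfrac\sigma8\sin\sigma t>0.$$
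So the iterates can circle the point $1/2$ about $\sigma(\beta-1)(\log K)/(2\pi)$ times. With $\varepsilon=1/16$ and $k_j=\lceil Ke^{\pi j/\sigma}\rceil$, consecutive points $x^{k_j}$ in the window are at least $1/8$ apart. Under rule (1.1), the sum in (3.16) is therefore at least a constant times $\log K$, although $L$ and $R$ stay bounded.

**Example 4.3 (a long relapse).** Trace the curve $\gamma_M$ of Corollary 3.2 with $M$ large. The error starts near $1$ and is near $0$ shortly after time $K$. It is near $1$ again from a fixed multiple of $K$ until time $K^\beta$.

Such a relapse cannot last much longer. Take $j=1$ and $n=\lceil k\sqrt m\rceil$ in (3.14). Along any sequence of problems satisfying (C1)–(C5) with $R\to1$, $k\to\infty$, $D_k\to0$ and $m/k^2\to\infty$, we get $\limsup D_m\le\sqrt3/2$.

**Remark 4.1.**

1. The examples allow $\xi=0$. They therefore apply also to the two algorithms of Thong and Hieu [7], with a constant viscosity mapping and the parameters above.
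2. The problems are worst cases adapted to the parameters, and we give no bound on their dimension that is independent of $K$. We do not claim that resonance explains the particular figures in [1].

## 5 Conclusions

For the anchored self-adaptive algorithms under (C1)–(C5), we characterized the regular trajectories that can occur on windows $[K,K^\beta]$ with $1<\beta<2$, and we showed that the characterization fails from $\beta=2$ on. Consequently the strong convergence theorems of [1] cannot be supplemented by a bound on the number of oscillations in terms of the parameters, $L$ and $R$, even for linear problems and even without inertia. With a halving step size, the uniform bound (3.16) does hold. We have not determined the possible trajectories in a fixed dimension, for other weights $\theta_k$, or for a general strongly monotone mapping $S$.
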